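\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{result}{Result}
\newcommand{\var}[1]{\mbox{\texttt{#1}}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Ls}{\overline{L}}
\begin{document}
\title{Atomic Copy from CAS: Tight Worst-Case Time Bounds\\ for Memory-to-Memory Move}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Memory-to-memory move, which atomically copies one memory cell into another, is one of the classical universal synchronization primitives. Blelloch and Wei implemented a restricted form of it from Compare-and-Swap (CAS) in constant time. Their destinations have a single writer, and their time bound does not cover chains, in which the destination of one copy is the source of another.

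We determine the cost of the unrestricted primitive. Consider $M$ word-sized cells that $P$ processes may read, write and copy between, and let $n=\min(M,P)$. We prove that the optimal worst-case time of a deterministic, wait-free, linearizable implementation from read, write and CAS is $\Theta(\log\log^* n)$. The algorithm uses pointer-width base objects and $O(M+P^3(\log^* n)^2)$ space. The lower bound allows any number of base objects of any size, and holds even if every cell has a single writer. Thus chains of copies cannot be supported in constant time. If the cells are arranged in a constant number of layers and copies only go upward, the algorithm takes constant time with any number of writers.
\end{abstract}

\section{Introduction}

CAS is universal, so any other synchronization primitive can be built from it~\cite{herlihy}. Whether a programmer can treat that primitive as a machine instruction depends on what the construction costs. Blelloch and Wei~\cite{bw} showed that Load-Link/Store-Conditional (LL/SC) costs constant time and little space. Their main tool was \var{swcopy}, a constant time operation that atomically copies a memory word into a special \var{Destination} object. It has since been used for reference counting~\cite{bwrc} and multiword atomics~\cite{big}.

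The \var{swcopy} operation is a restricted version of Herlihy's memory-to-memory move~\cite{herlihy}, which lets any process copy any cell into any other. There are two restrictions. First, a \var{Destination} has only one writer. Second, the time bound needs a source that can be read in constant time. A reader of a \var{Destination} helps any copy in progress by reading its source, so if sources are themselves \var{Destination} objects, one read can follow a long chain of unfinished copies. This leaves open whether the full primitive can be obtained from CAS in constant time.

We show that it cannot, and we find its exact asymptotic cost. Throughout, $M$ is the number of cells, $P$ is the number of processes, and $n=\min(M,P)$. All implementations are deterministic, wait-free and linearizable.

\begin{result}[Atomic Copy]\label{res:upper}
There is an implementation of $M$ word-sized cells, on which all $P$ processes may perform \var{read}, \var{write} and \var{copy}, with:
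\begin{enumerate}
\item $O(\log\log^* n)$ worst-case time for every operation,
\item $O(M+P^3(\log^* n)^2)$ space,
\item pointer-width read, write and CAS as the only atomic instructions.
\end{enumerate}
\end{result}

\begin{result}[Lower Bound]\label{res:lower}
In every implementation of such cells from read, write and CAS, some \var{read} or \var{copy} takes $\Omega(\log\log^* n)$ steps, provided that a cell can hold $n$ different values. This holds even if:
\begin{enumerate}
\item the number and the size of the base objects are unbounded, and
\item each cell is written and copied into by only one process.
\end{enumerate}
\end{result}

Result~\ref{res:lower} applies to the interface of Blelloch and Wei as soon as a \var{Destination} may be a source. Multiple writers alone do not have this effect.

\begin{result}[Layered Copy]\label{res:layer}
Suppose the cells are divided into layers $0,\dots,h$ and every \var{copy} goes from a lower layer to a higher one. Then the time in Result~\ref{res:upper} can be made $O(h+1)$.
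\end{result}

To see where the bound comes from, consider concurrent copies along a path $x_0\to x_1\to x_2\to\cdots$. If many consecutive copies are linearized from left to right, a value travels far, and some process must take many steps to find it. If many are linearized from right to left, the order can contradict real time, because the leftmost may have finished before the rightmost began. A fast implementation must therefore mix the two directions, which is a symmetry breaking problem. Solving it requires seeing about $\log^* n$ consecutive copies, and pointer jumping collects these in $\log\log^* n$ steps.

Neither bound follows directly from this picture. The algorithm must do pointer jumping without waiting for slow processes and without doing all of their work. The lower bound must handle shared objects, such as a global clock, that let distant copies communicate.

Section~\ref{sec:alg} gives the algorithm using unbounded memory and an unbounded counter. Section~\ref{sec:bounded} removes both and proves Results~\ref{res:upper} and~\ref{res:layer}. Section~\ref{sec:lower} proves Result~\ref{res:lower}.

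\section{Related Work}

\textbf{Atomic Copy.} Table~\ref{tab} summarizes the bounds. Herlihy~\cite{herlihy} proved that memory-to-memory move has infinite consensus number. The best earlier worst-case bound that we know of for the unrestricted primitive comes from universal constructions, which take $O(\log P)$ steps if words have unbounded size~\cite{adt,jayanti}. Jayanti's $\Omega(\log P)$ lower bound for objects such as queues and counters~\cite{jayanti} holds even when move is available as an instruction, so it does not bound the cost of move. Recent work following~\cite{bw} reduces the space needed for LL/SC using randomization and fetch-and-add~\cite{bhw}. In one respect \var{swcopy} is more general than our primitive: its source may be modified by any atomic instruction.

\textbf{Operations on several locations.} Attiya and Dagan~\cite{ad} implemented two-location LL/SC from ordinary LL/SC so that operations at distance $\Omega(\log^* P)$ in the conflict graph do not delay each other. Afek et al.~\cite{amtt} gave a wait-free construction of this kind for more locations. Both use deterministic coin tossing, and their time grows with the contention nearby. Attiya and Dagan also proved an $\Omega(\log\log^* P)$ separation between two-location and ordinary LL/SC. This is the closest predecessor of Result~\ref{res:lower}. It does not apply to \var{copy}, which is unconditional and returns nothing. Indeed, simultaneous copies along a path can all take the old values of their sources without breaking symmetry.

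\textbf{Techniques.} Our algorithm uses deterministic coin tossing~\cite{cv}, pointer jumping~\cite{wyllie}, and the cooperative timestamping of Wei et al.~\cite{wei}. A wait-free version of coin tossing on a fixed cycle appears in~\cite{flr}. We recycle memory with hazard pointers~\cite{michael} in the constant time form of~\cite{bw}. The lower bound uses a Ramsey argument of the kind familiar from local graph algorithms~\cite{linial,ns}, orders the steps of a round in the manner of Jayanti's adversary~\cite{jayanti}, and hides writes by covering them~\cite{bl}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Work} & \textbf{Copies} & \textbf{Word size} & \textbf{Time}\\\hline
Blelloch and Wei~\cite{bw} & single-writer, no chains & pointer & $O(1)$\\
Universal construction~\cite{adt,jayanti} & unrestricted & unbounded & $O(\log P)$\\
\textbf{Result~\ref{res:upper}} & unrestricted & pointer & $O(\log\log^* n)$\\
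\textbf{Result~\ref{res:lower}} & single-writer, with chains & unbounded & $\Omega(\log\log^* n)$\\\hline
\end{tabular}
\caption{Worst-case cost of atomic copy from read, write and CAS.}\label{tab}
\end{table}

\section{Preliminaries}

There are $P$ asynchronous processes, any of which may crash. A \emph{step} applies a read, a write or a CAS to one base object. An implementation is \emph{linearizable}~\cite{hw} if, in every execution, the completed operations and some of the incomplete ones can be arranged in a sequence that obeys the sequential specification and preserves the order of non-overlapping operations.

\begin{definition}
A collection of \emph{cells} supports three operations. The operation \var{read}$(y)$ returns the value of cell $y$, \var{write}$(y,v)$ sets it to $v$, and \var{copy}$(x,y)$ sets it to the value of cell $x$. Writes and copies are called \emph{updates} and return nothing.
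\end{definition}

A copy with $x=y$ can return at once, so we assume $x\ne y$. The lower bound counts only steps. The upper bound also counts local instructions and local space. A \emph{pointer-width} word has $\Theta(\log(M+P))$ bits, or more if that is needed to hold a value. Logarithms inside asymptotic bounds are taken to be at least $1$.

We use two standard facts. For distinct nonnegative integers $a,b$, let $\CV(a,b)=2i+a_i$, where $i$ is the lowest bit position at which they differ and $a_i$ is that bit of $a$.

\begin{fact}[Cole and Vishkin~\cite{cv}]\label{fact:cv}
If $a\neq b$ and $b\ne c$, then $\CV(a,b)\ne\CV(b,c)$. Iterating this gives an integer $F\ge1$ with $2^F=O(\log^* n)$ and a function $\chi$ with values in $\{0,\dots,5\}$ such that
\[\chi(z_1,\dots,z_{2^F})\ne\chi(z_2,\dots,z_{2^F+1})\]
whenever $0\le z_i\le 2n$ for all $i$ and consecutive $z_i$ are different.
\end{fact}

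\begin{fact}[Erd\H{o}s and Rado~\cite{er}]\label{fact:ramsey}
For all $w\le g$ there is an $S$ with $\log^* S=O(w+\log^* g)$ such that every 2-coloring of the $w$-subsets of $[S]=\{1,\dots,S\}$ has a $g$-subset whose $w$-subsets all have the same color.
\end{fact}

\section{Atomic Copy with Unbounded Memory}\label{sec:alg}

In this section memory is never reused and one counter grows without bound. Let $K=3F+6$, so that $K=O(\log\log^* n)$. We implement every operation in $O(K)$ time.

\subsection{Implementation of Atomic Copy}

Figure~\ref{fig} gives the pseudo-code. We describe its parts in turn.

\textbf{Records.} Cell $y$ is represented by a pointer \var{X[y]} to a \emph{record}. An update \emph{installs} a new record with a CAS. At that point neither its value \var{val} nor its place \var{lin} in the linearization is known. The record is \emph{settled} once these have been filled in, and it is \emph{pending} from its installation until then. Any process can settle a record by calling \var{resolve}, and a record is replaced only after it is settled. An update whose CAS fails will be linearized just before the update that beat it. Each cell starts with a settled record whose \var{lin} is $(-1,0)$. We treat \var{write}$(y,v)$ as a copy from a fresh private cell with initial value $v$, stored inside the new record.

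After a record $m$ is installed, it is linked to the record then found in its source cell. This is its \emph{parent} $\pi(m)$. If the parent is seen to be settled when the link is made, $m$ is a \emph{root}. In particular, every write is a root. A record may have many children, and parent links may form cycles. The value of $m$ will be either the value of $\pi(m)$ or the value that $\pi(m)$ overwrites, depending on which of the two records is linearized first.

\textbf{Stamps.} Certain events receive a \emph{stamp}, which is a value read from a global clock after the event. Whoever notices the event calls \var{fix}, which agrees on the stamp and moves the clock past it. A \emph{time} is a pair (stamp, process id), and times are compared lexicographically. An event without a stamp has stamp and time $\infty$.

One such event is the replacement of a record $m$, and we denote its stamp by $e(m)$. A copy must be linearized before its parent's successor, so we define the \emph{deadline} of $m$ to be the time $d(m)=(e(\pi(m)),m.\var{owner})$.

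\textbf{Stages.} A record goes through stages $0,1,\dots$. It \emph{arrives} at stage $t$ when a message is written in $m.\var{msg}[t]$ and this event is stamped. We denote the stamp, paired with $m.\var{owner}$, by $a_t(m)$. A record that arrives at stage $t$ \emph{leaves} at that stage if one of the following holds, and otherwise it \emph{passes} the stage.
\begin{enumerate}
\item[(L1)] It is a root.
\item[(L2)] It is ahead of its parent: $a_t(m)<a_t(\pi(m))$.
\item[(L3)] $t>F$ and $t=F+1+\kappa(m)$, where $\kappa(m)$ is the final color defined below.
\end{enumerate}
If $m$ leaves at stage $t$, it is linearized at time
\[L(m)=\min\{a_t(m),d(m)\}.\]
Rule (L2) takes the place of waiting. At each stage, a record either finds its parent's message for that stage or is allowed to leave.

\textbf{Messages.} The messages compute a coloring of the records that stay. The \emph{name} of a record is its owner if $P\le M$ and its destination otherwise. The \emph{seed} of a non-root $m$ is $\CV(\mathrm{name}(m),\mathrm{name}(\pi(m)))$. A message is either a color or \emph{open}. An open message at stage $t$ holds a pointer to $\pi^{2^t}(m)$ and the list of seeds of $m,\pi(m),\dots,\pi^{2^t-1}(m)$, all of which are non-roots. The function \var{message} works as follows.

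\begin{itemize}
\item \emph{Stage $0$.} A root uses color $0$. Any other record uses the open message with its parent and its own seed.

\item \emph{Stage $t+1\le F$.} If the stage $t$ message of $m$ is a color, repeat it. Otherwise, call a record $u$ \emph{ready for $m$} if $a_t(u)\le a_t(m)$ and the stage $t$ message of $u$ is open. This is tested using \var{arrival}. If $u=\pi^{2^t}(m)$ is ready, take the pointer in its message and append its list to the list of $m$.

If $u$ is not ready, do a binary search between $m$, which is ready, and $u$. Start with $\delta=0$, and for $i=t-1,\dots,0$, add $2^i$ to $\delta$ if $\pi^{\delta+2^i}(m)$ is ready. The pointer needed is in the stage $i$ message of the ready record $\pi^\delta(m)$. At the end, $\delta<2^t$, the record $\pi^\delta(m)$ is ready, and $\pi^{\delta+1}(m)$ is not. The message is the color $6+2^t+\delta$.

\item \emph{Stages after $F$.} Let $\gamma(m)$ be the stage $F$ message of $m$ if it is a color, and $\chi$ of its list if it is open. The message is the final color $\kappa(m)=\CV(\gamma(m),\gamma(\pi(m)))$.
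\end{itemize}

Since $\gamma(m)<6+2^F\le 2^{F+3}$, we have $\kappa(m)\le 2F+5$, so no record passes stage $K$. A list has $O(\log^* n\cdot\log\log n)$ bits and fits in $O(1)$ words. Lookup tables of size $O(n)$, built at initialization, evaluate $\CV$ and $\chi$ in constant time.

Messages and results are written one word at a time, ending with a flag that marks them as nonempty. This is safe because, as we will show, all writers of such a field write the same contents. The \var{link} field is one word, consisting of an aligned pointer and the root bit.

\begin{figure}[t]
\begin{minipage}[t]{.48\textwidth}
\begin{lstlisting}
int Clock = 0;  Record* X[M];
struct Record {
  // set before installation
  int owner, src, dst;
  Record* prev;  Value old;
  // initially empty
  <Record*, bool> link;
  Message msg[0..K];
  int stamp[0..K], end;
  <Value val, Time lin> result; }

read(y) { return current(y).val; }
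copy(x, y) {
  p = current(y);
  m = new Record(pid, x, y, p, p.val);
  CAS(&X[y], p, m);
  current(y); }
current(y) {
  m = X[y]; resolve(m); return m; }

fix(f) {
  c = Clock; CAS(f, empty, c);
  c = *f; CAS(&Clock, c, c+1);
  return c; }
arrival(m, t) {
  if(m.msg[t] is empty) return $\infty$;
  return <fix(&m.stamp[t]), m.owner>; }
ended(m) {
  if(X[m.dst] == m) return $\infty$;
  return fix(&m.end); }
parent(m) {
  if(m.link is empty) {
    ended(m.prev);
    q = X[m.src];
    b = (q is settled);
    CAS(&m.link, empty, <q, b>); }
  return the pointer in m.link; }
\end{lstlisting}
\end{minipage}\hfill
\begin{minipage}[t]{.5\textwidth}
\begin{lstlisting}
deadline(m) {
  return <ended(parent(m)), m.owner>; }

leaves(m, t) {
  if(m is a root) return true;
  if(t > F && t == F+1+m.msg[t])
    return true;
  $\theta$ = arrival(m, t);
  return $\theta$ < arrival(parent(m), t); }

resolve(m) {
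  if(m is settled) return;
  q = parent(m);
  for(t = 0; ; t++) {
    m.msg[t] = message(m, t);
    arrival(m, t);
    if(leaves(m, t)) break;
    if(leaves(q, t)) settle(q, t); }
  settle(m, t); }

settle(m, t) { // m leaves at stage t
  q = parent(m);
  $\theta$ = arrival(m, t);  d = deadline(m);
  if(m is a root || d <= $\theta$) v = q.val;
  else v = valueAt(q, t, $\theta$);
  m.result = <v, min($\theta$, d)>; }

valueAt(q, t, $\theta$) {
  if(q is not settled) {
    while(arrival(q, t) < $\theta$
          && !leaves(q, t)) t++;
    if(arrival(q, t) < $\theta$) settle(q, t);
    else if(deadline(q) < $\theta$)
      return parent(q).val;
    else return q.old; }
  return q.lin < $\theta$ ? q.val : q.old; }
\end{lstlisting}
\end{minipage}
\caption{Atomic copy with unbounded memory, as run by process \var{pid}.}\label{fig}
\end{figure}

\subsection{Correctness Proof}\label{sec:proof}

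For use in Section~\ref{sec:bounded}, we allow two extra behaviors. The clock may be incremented at any moment, and \var{resolve}$(m)$ may return at any moment after it sees that $m$ is settled.

Fix a finite execution. The quantities $a_t$, $e$ and $d$ refer to the stamps at its end.

\begin{observation}\label{obs:stamp}
A stamp is at least the value of the clock when its event occurred. When \var{fix} returns $c$, the clock is greater than $c$.
\end{observation}

Suppose a process obtains a finite time $\theta$ from \var{arrival}, and later gets $\infty$ from \var{arrival} or \var{deadline}. By Observation~\ref{obs:stamp}, the final value of the second time is greater than $\theta$. Every comparison with a possibly infinite time in the algorithm is of this form, so it has the same outcome as it would with the final values. By induction on $t$, all processes therefore agree on the stage $t$ message of a record and on whether it leaves at stage $t$. The observation also shows that the finite times $a_t(m)$ increase with $t$.

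We first check that the coloring is well defined and proper.

\begin{claim}\label{clm:name}
A non-root $m$ and its parent have different owners and different destinations.
\end{claim}
\begin{proof}
The destination of $\pi(m)$ is the source of $m$, which is not the destination of $m$. When the process that set $m.\var{link}$ saw $\pi(m)$ unsettled, both records were pending. An update does not return while its record is pending, so the owners differ.
\end{proof}

\begin{lemma}\label{lem:color}
If $m$ passes stage $F$, then $\gamma(m)\neq\gamma(\pi(m))$. If $m$ and $\pi(m)$ both pass stage $F$, then $\kappa(m)\ne\kappa(\pi(m))$.
\end{lemma}
\begin{proof}
Let $q=\pi(m)$. Since $m$ passes stages $0,\dots,F$, we have $a_t(q)<a_t(m)$ for all $t\le F$. If both stage $F$ messages are open, their lists are shifts of each other by one position. Consecutive seeds differ by Claim~\ref{clm:name} and Fact~\ref{fact:cv}, so the values of $\chi$ differ. If exactly one message is open, then exactly one color is below $6$.

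Otherwise, suppose both colors equal $6+2^t+\delta$ with $\delta<2^t$. This number determines $t$ and $\delta$, so both records searched at stage $t$ and found the same offset. Then $u=\pi^{\delta+1}(m)=\pi^\delta(q)$ is ready for $q$ and not ready for $m$. This is impossible, because $a_t(q)<a_t(m)$ implies that every record ready for $q$ is ready for $m$.

The second statement follows from the first and Fact~\ref{fact:cv}.
\end{proof}

\begin{lemma}\label{lem:time}
Every operation takes $O(K)$ time, and calls to \var{settle} nest to depth at most $K+2$.
\end{lemma}
\begin{proof}
A call to \var{resolve}$(m)$ runs at most $K+1$ iterations and at most one binary search. If it settles the parent at stage $t$, the parent never arrives at stage $t+1$, and so $m$ leaves there. Hence it calls \var{settle} at most twice. All other work takes constant time per iteration.

Consider nested calls \var{settle}$(m_0,t_0),\dots,$ \var{settle}$(m_k,t_k)$. Here $m_{i+1}=\pi(m_i)$ and $t_{i+1}\ge t_i$. For $i<k$, the record $m_i$ is not a root, and
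\[a_{t_i}(m_{i+1})\le a_{t_{i+1}}(m_{i+1})<a_{t_i}(m_i).\]
So $m_i$ leaves by (L3), and $t_i=F+1+\kappa(m_i)$. Lemma~\ref{lem:color} now gives $t_0<t_1<\dots<t_{k-1}$, so $k\le K+1$. Each loop in \var{valueAt} starts at the stage where the previous one stopped, so these loops take $O(K)$ time in total.
\end{proof}

By Lemma~\ref{lem:time}, we can extend the execution until every operation completes, and it suffices to linearize the extension. So assume that every installed record is settled. Its \var{lin} field holds $L(m)$. Let $\Ls(m)$ be the stamp in $L(m)$, and put $L(m)=(-1,0)$ for initial records.

\begin{lemma}\label{lem:order}
Let $m$ be a record that replaces $p$ and has parent $q$.
\begin{enumerate}
\item[(a)] The clock is at most $\Ls(m)$ when $m$ is installed, and greater than $\Ls(m)$ once $m$ is settled.
\item[(b)] $\Ls(p)<e(p)<\Ls(m)$.
\item[(c)] $\Ls(m)\le e(q)$, and $\Ls(q.\var{prev})<\Ls(m)$ if $q$ is not initial.
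\item[(d)] If $m$ is a root or $L(m)=d(m)$, then $L(q)<L(m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the process that sets $m.\var{link}$, and let $c$ be the clock value when it reads $q$ from \var{X}. The arrivals of $m$ and the replacement of $q$ come later, so $\Ls(m)\ge c$. This gives the first half of (a). The second half holds because a process that settles $m$ has obtained $\Ls(m)$ from \var{fix}.

A record is settled before it is replaced, so $\Ls(p)<e(p)$. The process above finishes \var{ended}$(p)$ before it reads $q$, so $e(p)<c$. This proves (b).

The first part of (c) is immediate from the definition of $L$. The record $q.\var{prev}$ was settled before $q$ was installed, so $\Ls(q.\var{prev})<c$.

For (d), if $L(m)=d(m)$, then $\Ls(m)=e(q)>\Ls(q)$ by (b). Otherwise $m$ is a root and $L(m)=a_0(m)$, which was stamped after $q$ was settled.
\end{proof}

We define the \emph{correct value} $V(m)$ by induction on $L(m)$. For an initial record it is the initial value of the cell. For a record with parent $q$, it is $V(q)$ if $L(q)<L(m)$, and $V(q.\var{prev})$ otherwise. This is well founded by Lemma~\ref{lem:order}(c).

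\begin{lemma}\label{lem:value}
Every value written to $m.\var{val}$ equals $V(m)$.
\end{lemma}
\begin{proof}
We use induction on the order of these writes in the execution. The hypothesis also gives $q.\var{old}=V(q.\var{prev})$ for records $q$ installed so far. Consider \var{settle}$(m,t)$, and let $q=\pi(m)$ and $\theta=a_t(m)$. If $m$ is a root or $d(m)\le\theta$, then $q$ is already settled, and $V(m)=V(q)$ by Lemma~\ref{lem:order}(d).

Otherwise $L(m)=\theta$. We must show that \var{valueAt} returns $V(q)$ if $L(q)<\theta$ and $q.\var{old}$ if not. This is clear if it returns from its last line, because $q$ is settled by then.

In the remaining case, it finds $q$ unsettled, and its loop stops at a stage $s\ge t$ with $a_s(q)>\theta$. The record $q$ does not leave before stage $t$, since otherwise the process that wrote $m.\var{msg}[t]$ would have settled $q$ in an earlier iteration of \var{resolve}. The loop checks that $q$ does not leave at stages $t,\dots,s-1$. So $q$ leaves at a time greater than $\theta$, and $L(q)<\theta$ holds exactly when $d(q)<\theta$. If it does hold, then $L(q)=d(q)$, and $V(q)=V(\pi(q))$ by Lemma~\ref{lem:order}(d). Moreover, $\pi(q)$ has been replaced and so is settled. Both return statements are therefore correct.
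\end{proof}

\begin{theorem}
The algorithm in Figure~\ref{fig} is linearizable.
\end{theorem}
\begin{proof}
Order the updates that install a record by $L$, and give each the stamp $\Ls$ of its record. There are no ties, because by Lemma~\ref{lem:order}(a) two records with the same owner have different stamps. Place an update that fails to replace $p$ immediately before the update that does replace $p$, and give it the same stamp. If a read finds $m$ in \var{X} while the clock is $c$, give it the stamp $\max\{c,\Ls(m)+1\}$. Place it after all operations with smaller stamps and before all updates with the same stamp. Reads with equal stamps are ordered by when they return.

The stamp of each operation lies between the clock values at its invocation and its response, and for an update it is strictly below the latter. This follows from Lemma~\ref{lem:order}(a). For a failed update, we also use that the record that beat it was installed and settled during the update. Hence if $A$ returns before $B$ is invoked, the stamp of $A$ is at most that of $B$, with equality only if $A$ is a read. In both cases $A$ is placed first.

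It remains to check the specification. By Lemma~\ref{lem:order}(b), the records of each cell are ordered as they were installed. A failed update has no visible effect, since it is overwritten at once by an update whose source is a different cell. By parts (b) and (c), a record $m$ with parent $q$ comes after the predecessor of $q$ and before the successor of $q$, where these exist. So, by induction, the sequential execution makes it store $V(m)$. A read that finds $m$ has a stamp greater than $\Ls(m)$ and at most $e(m)$. It therefore lies between $m$ and the successor of $m$, and it returns $V(m)$ by Lemma~\ref{lem:value}.
\end{proof}

\section{Atomic Copy from Pointer-Width CAS}\label{sec:bounded}

We now bound the memory and the clock. The idea is to keep every pending record young, so that a process working on it only needs recent records and recent stamps. We use two tools of Blelloch and Wei~\cite{bw}, both built from pointer-width read, write and CAS.
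\begin{itemize}
\item $P$ single-writer \var{Destination} objects can be implemented in $O(P^2)$ space, with constant time \var{read}, \var{write}, and \var{swcopy} from an ordinary word.
\item Given $O(P)$ announcement slots, their deamortized recycling scheme takes constant time per block handed to it and holds $O(P)$ blocks per process. It frees a block only after reading every slot, following the hand-over, and finding the block in none of them.
\end{itemize}

\subsection{Implementation with Bounded Memory}

Let $\Lambda=2^F+K+4$ and $W=(\Lambda+1)P^2$. We make four changes to Figure~\ref{fig}.

\textbf{Helping.} Before its CAS, an update writes its destination to a register \var{Dst[pid]}, which initially names an arbitrary cell. Every operation begins by calling \var{current(Dst[j])}, where $j$ cycles through the process ids over the successive operations of the caller.

\textbf{Recycling.} A record is split into two blocks. The \emph{header} holds \var{dst}, \var{end}, \var{val}, the settled flag and a pointer to the \emph{body}. The body holds everything else, including the private cell of a write. Initial records have no body. A successful CAS from $p$ to $m$ \emph{retires} the header of $p$ and the body of $m$. The process that performed it keeps these blocks in a queue until it has invoked $W+1$ more operations, and then hands them to the recycling scheme. After a failed CAS, the unpublished blocks are freed at once.

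\textbf{Protection.} Each process has two announcement slots. The first is a \var{Destination}. The function \var{current} reads \var{X[y]} by copying it into this slot with \var{swcopy}, which protects the header until the next call to \var{current}. The second slot is used during \var{resolve}$(m)$, including its subroutines. Before each shared access, the process announces the block to be accessed, if there is one, and then checks that $m$ is unsettled. It checks again after the access. If either check fails, \var{resolve} returns immediately.

\textbf{Bounded stamps.} The clock and the stamps are stored modulo $Q$, a sufficiently large constant multiple of $WK$. Two finite stamps are compared on the assumption that they differ by less than $Q/2$.

\textbf{Complexity.} These changes keep the time at $O(K)$, which includes clearing a new record. A successful update uses one block of each kind and retires one of each kind, so $O(W)$ blocks per process suffice. The total space is $O(M+PWK)=O(M+P^3(\log^* n)^2)$. Every field fits in $O(1)$ words, and every target of a CAS fits in one.

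\subsection{Correctness Proof}

We show by induction on steps that the new algorithm simulates Figure~\ref{fig}, with extra reads and the two extra behaviors allowed in Section~\ref{sec:proof}. The next two claims concern the execution simulated so far.

\begin{claim}\label{clm:young}
At most $P^2$ operations are invoked while a record $m$ is pending.
\end{claim}
\begin{proof}
Throughout this interval, \var{Dst}$[m.\var{owner}]$ names the cell that holds $m$. A process that invoked $P+1$ operations in the interval would complete $P$ of them within it. One of these would call \var{resolve}$(m)$, which returns only when $m$ is settled.
\end{proof}

\begin{claim}\label{clm:recent}
Suppose $m$ is pending at configuration $C$. There is an earlier configuration $C_0$, with at most $W$ invocations between $C_0$ and $C$, such that the following holds for every call to \var{resolve}$(m)$. No block that it has accessed or is about to access at $C$ was retired before $C_0$, and every stamp that it has read is at least the clock value at $C_0$.
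\end{claim}
\begin{proof}
Let $U$ consist of the records reachable from $m$ at $C$ by at most $\Lambda$ parent links, each going out of a non-root. Let $C_0$ be the configuration just before the earliest installation of a record in $U$. As in the proof of Claim~\ref{clm:name}, a non-root and its parent are pending at a common moment. So the steps from $C_0$ to $C$ are covered by at most $\Lambda+1$ pending intervals, and Claim~\ref{clm:young} bounds the number of invocations by $W$.

Messages reach at most $2^F$ links from $m$. By Lemma~\ref{lem:time}, the other subroutines access bodies at most $K+4$ links away. Neither accesses a body through the link of a root. Thus every body accessed belongs to some $u\in U$. Every header accessed belongs to such a $u$, to $u.\var{prev}$, or to a record found in $\var{X}[u.\var{src}]$ after $u$ was installed. None of these blocks is retired before $u$ is installed. Every stamp read is an arrival stamp or the \var{lin} of a record in $U$, or the \var{end} of one of these headers. The bound on stamps follows from Observation~\ref{obs:stamp} and Lemma~\ref{lem:order}(a).
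\end{proof}

\begin{proof}[Proof of Result~\ref{res:upper}]
A header in the first slot was announced before it was retired, so it is not reused while it stays there. This covers the accesses to published records outside \var{resolve}, the checks on $m$, and the CAS on \var{X}.

Now suppose that a check inside \var{resolve}$(m)$ succeeds. By Claim~\ref{clm:recent}, none of the blocks that the call has used or is about to use has been handed to the recycling scheme. So the announced block is not reused until its slot changes, and the next access reaches the intended record however long it is delayed.

The outcome of the access is used only if the following check succeeds. In that case Claim~\ref{clm:recent} applies again, so the pointer comparison in \var{ended} is correct. Also, at most $W+P$ operations have taken steps since $C_0$, each incrementing the clock $O(K)$ times. All stamps held by the call therefore differ by less than $Q/2$, and they are compared correctly.

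Finally, a delayed CAS on the clock may succeed because the clock has wrapped around. This is just an extra increment. The simulation therefore continues, and linearizability follows from Section~\ref{sec:proof}.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:layer}]
Records installed in layer $0$ are writes, so they leave at stage $0$. By induction and (L2), no record in layer $j$ passes stage $j$. We can therefore cut the arrays in a record to at most $h+1$ entries. The proof of Lemma~\ref{lem:time} then gives $O(h+1)$ time.
\end{proof}

\section{Lower Bound}\label{sec:lower}

Fix an implementation in which every \var{read} and \var{copy} takes at most $H/2$ steps, where $H$ is a positive integer. We prove that $\log^* n\le 2^{O(H)}$, which is Result~\ref{res:lower}. We use processes $1,\dots,n$ and cells $1,\dots,n$. All executions start from the configuration reached when each process $v$, in turn, writes $v$ to cell $v$.

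We will run a path of copies with staggered starting times. Alongside it we run many random imitations, which crash at chosen times. If a step of the path is likely to modify a particular object, an imitation covers it. If not, distant parts of the path are unlikely to access that object. As a result, the outcome of each copy depends only on a short part of the path, and we can apply Ramsey's theorem to the schedule.

\subsection{Construction of the Executions}

Let $D=5^H$, and take $S$ from Fact~\ref{fact:ramsey} with $w=D(H+2)+1$ and $g=2D(H+1)+1$. Our executions consist of \emph{rounds} $1,\dots,S$.

\textbf{Chains.} A \emph{pattern} is a sequence $s_0<s_1<\dots<s_k$ of rounds with $k>DH$. A \emph{chain} consists of a pattern and a labeling $\lambda:[S]\to[n]$. It has \emph{agents} $i=1,\dots,k-DH$. Agent $i$ runs the code of process $\lambda(s_i)$ for
\[\var{copy}(\lambda(s_{i-1}),\lambda(s_i));\quad \var{read}(\lambda(s_i)),\]
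and outputs the result of the read. Its $j$th step, denoted $(i,j)$, takes place in round $s_{i+Dj}$, for $j=1,\dots,H$. It invokes the copy just before its first step. If the code has no next step, the agent reads a dummy object. We regard agents as separate automata, so that they are defined even when labels coincide. We will choose labels that do not.

\textbf{Classes.} A chain of \emph{class} $c$ takes its steps in rounds up to $c$ and then crashes. The class of a step is that of its chain. There is one \emph{main chain}, of class $S+1$. For each $c\in[S]$ and each pattern, there are $\varepsilon_c^{-3}$ chains of class $c$ with that pattern. Here we define, for $c=S,\dots,1$,
\[\varepsilon_c=\frac{1}{6\cdot 2^S S^5N_c^2},\qquad\text{where $N_c$ is the number of chains of class greater than $c$.}\]
There are at most $2^S$ patterns, so $N_{c-1}\le(2^SN_c)^{O(1)}$. The total number of chains is thus $N_0\le 2^{2^{O(S)}}$. All labels are independent and uniform in $[n]$. The main chain has one labeling, but we leave its pattern $\sigma$ as a parameter and call the resulting execution $E_\sigma$.

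\textbf{Order within a round.} The steps of a round are performed in three phases:
\begin{enumerate}
\item reads, and CAS steps that would not change their object if applied at the start of the round;
\item the other CAS steps, in increasing order of class;
\item writes, in decreasing order of class.
\end{enumerate}
Ties are broken by a fixed order of the chains and then by agent number. On each object, only the first CAS of phase 2 succeeds, and only the last write of phase 3 can be seen. To \emph{replay} a set of steps on one object means to apply them to its starting value, round by round, under this rule.

\textbf{Ideal steps.} We now define what the agents would do if they could see only their neighbors and the chains that have reached their last round. Let $r_j=5^{j-1}$. The \emph{window} of step $(i,j)$ is the set of random variables $\lambda(s_{i'})$ of its chain with $|i'-i|\le r_j$. Steps of different chains have disjoint windows.

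\begin{definition}\label{def:ideal}
By induction on rounds, the \emph{ideal step} $(i,j)$ of a chain is the instruction that agent $i$ issues after receiving the ideal responses to its earlier steps. Suppose this step is in round $t$ and has class greater than $t$. Its \emph{ideal response} is its response in the replay of the following ideal steps on the same object:
\begin{enumerate}
\item all those of class at most $t$, and
\item the steps $(i',j')$ of its own chain in rounds up to $t$ with $j'\le j$ and $|i'-i|\le 4r_j$.
\end{enumerate}
\end{definition}

The next observation follows by induction, using $r_{j+1}=4r_j+r_j$.

\begin{observation}\label{obs:local}
An ideal step $(i,j)$ in round $t$ is a function of its window and the labels of classes below $t$. It is the same function for all chains that have the same pattern and class at least $t$.
\end{observation}

Let $B_t(o)$ be the value left in object $o$ by replaying the ideal steps of classes below $t$. An ideal step on $o$ in round $t$ has \emph{key} $(o,\mathrm{write})$ if it is a write, and key $(o,\mathrm{CAS})$ if it is a CAS that would change the value $B_t(o)$. Otherwise it has no key. The step is \emph{exposed} if it has a key that no step of class $t$ in round $t$ has. In particular, an exposed step in round $t$ has class greater than $t$.

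\begin{definition}
A \emph{collision} is a pair $(a,b)$ of ideal steps on the same object, in rounds $u$ and $t$ respectively, such that $a$ is exposed, $u\le t\le\mathrm{class}(a)$, $\mathrm{class}(b)>u$, and the windows of $a$ and $b$ are disjoint.
\end{definition}

\subsection{Proof of the Lower Bound}

We first show that collisions can be avoided, and then that without them the real execution is ideal.

\begin{lemma}\label{lem:labels}
If $n\ge(N_0S)^2$, the labels can be chosen so that they are all distinct and there is no collision for any $\sigma$.
\end{lemma}
\begin{proof}
Fix $\sigma$ and two steps $a,b$ whose rounds $u,t$, classes and windows are as in the definition of a collision. These conditions do not depend on the values of the labels. Write $\varepsilon=\varepsilon_u$. We show that $(a,b)$ is a collision with probability at most $3\varepsilon$.

Condition on the labels of classes below $u$. Call a key \emph{heavy} if $a$ has it with probability at least $\varepsilon$. There are at most $1/\varepsilon$ heavy keys. Each of the $\varepsilon^{-3}$ chains of class $u$ with the same pattern as the chain of $a$ has a step in round $u$ corresponding to $a$. By Observation~\ref{obs:local}, these steps are independent and distributed like $a$. So the probability that they miss some heavy key is at most $\varepsilon^{-1}(1-\varepsilon)^{\varepsilon^{-3}}\le\varepsilon$.

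Suppose they miss none, and condition further on all labels outside the window of $a$. The class of $a$ is greater than $u$ and at least $t$. So this fixes the steps of class $u$ and the object $o$ accessed by $b$, and leaves the distribution of $a$ unchanged. For a collision, $a$ must have one of the two keys on $o$, and that key must not be heavy. This has probability at most $2\varepsilon$.

A chain has at most $S^2$ steps, and both steps of a collision have class greater than $u$. Summing over $\sigma$, $u$ and the pairs, the probability of any collision is at most
\[2^S\sum_{u=1}^S (N_uS^2)^2\cdot3\varepsilon_u=\frac12 .\]
The probability that two labels coincide is at most $\binom{N_0S}{2}/n<1/2$.
\end{proof}

Assume from now on that $n\ge(N_0S)^2$, and fix such labels. Then $E_\sigma$ is a legal execution, different chains use different cells and processes, and only process $v$ updates cell $v$.

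\begin{claim}\label{clm:hide}
Let $Z$ be a set of ideal steps on an object $o$ in rounds up to $t$. Suppose $Z$ contains all those of class at most $t$, and no exposed step of class greater than $t$. Then removing any steps of class greater than $t$ from the replay of $Z$ changes neither the value at the end of any round nor the response to any remaining step.
\end{claim}
\begin{proof}
We use strong induction on $t$. The case $t=0$ is trivial. Let $a\in Z$ have class greater than $t$ and lie in round $u$. Before round $u$, the set $Z$ contains no exposed step $a'$ of class at least $u$. Indeed, a class greater than $t$ is excluded by assumption, and a class between $u$ and $t$ would make $(a',a)$ a collision. So the claim for $u-1$ applies to the steps of $Z$ before round $u$. It shows that $o$ has value $B_u(o)$ at the start of round $u$.

If $a$ has no key, it belongs to phase 1 and has no effect. Otherwise, since $a$ is not exposed, a step of class $u$ in round $u$ has the same key. If they are CAS steps, that step comes earlier, so $a$ fails. If they are writes, that step comes later, so $a$ is overwritten unseen. Steps of class $u$ are not removed. Going through the rounds in order, we see that the removal changes nothing.
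\end{proof}

\begin{lemma}\label{lem:ideal}
In $E_\sigma$, every step is the ideal one, and every step of the main chain gets its ideal response.
\end{lemma}
\begin{proof}
Let $b=(i,j)$ be an ideal step on an object $o$ in round $t$, of class greater than $t$. Let $Z$ be the set of all ideal steps on $o$ in rounds up to $t$, and let $Z_b\subseteq Z$ be the set used for $b$ in Definition~\ref{def:ideal}. By induction on rounds, it suffices to show that $b$ gets the same response in the replays of $Z$ and $Z_b$.

If $Z$ contains no exposed step of class greater than $t$, this is Claim~\ref{clm:hide}. Otherwise, let $a$ be such a step in the earliest possible round $u$. Apply Claim~\ref{clm:hide} to the steps of $Z$ that have class at most $t$ or precede round $u$. It shows that the two replays have the same value at the start of round $u$. It remains to show that every step $b'\in Z$ of class greater than $t$ in rounds $u,\dots,t$ belongs to $Z_b$.

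Neither $(a,b)$ nor $(a,b')$ is a collision, so the windows of $b$ and $b'$ both meet that of $a$. The three steps therefore belong to one chain. Writing $a=(i_a,j_a)$ and $b'=(i',j')$, we have
\[|i_a-i|\le r_{j_a}+r_j,\qquad |i'-i|\le r_{j'}+2r_{j_a}+r_j .\]
Both bounds are at most $4r_H<D$. Since $a$ is in a round no later than that of $b$, we have $i_a+Dj_a\le i+Dj$, which forces $j_a\le j$. In the same way $j'\le j$. Hence $|i'-i|\le4r_j$ and $b'\in Z_b$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:lower}]
Consider the main chain with pattern $s_0<\dots<s_k$. Let $v_i=\lambda(s_i)$, and let $y_i$ be the output of agent $i$. Cell $v_i$ starts with value $v_i$ and is updated only by the copy of agent $i$, so $y_i$ is the value moved by that copy. Fix a linearization. We have $y_1=v_0$, and for $i\ge2$,
\begin{equation}\label{eq:rec}
y_i=\begin{cases}v_{i-1}&\text{if copy $i$ is linearized before copy $i-1$,}\\ y_{i-1}&\text{otherwise.}\end{cases}
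\end{equation}
In particular $y_i\in\{v_0,\dots,v_{i-1}\}$, so the two cases give different values.

Call agent $i$ \emph{inner} if $D\le i\le k-D(H+1)$. Unfolding Definition~\ref{def:ideal}, the ideal responses of an inner agent involve only the other chains and the agents $i'$ with $|i'-i|<D$. All of these agents exist, and the ideal steps of the other chains do not depend on $\sigma$. By Lemma~\ref{lem:ideal}, there is therefore one function $f$ such that, for every pattern and every inner agent,
\[y_i=f(s_{i-D},\dots,s_{i+D(H+1)}).\]
The $w$ arguments of $f$ form a pattern themselves, in which agent $D$ is inner. Applying (\ref{eq:rec}) to that pattern shows that, for every inner agent,
\begin{equation}\label{eq:near}
y_i\in\{v_{i-D},\dots,v_{i-1}\}.
\end{equation}

Color a $w$-subset $\{t_0<\dots<t_{w-1}\}$ of $[S]$ red if $f(t_0,\dots,t_{w-1})=\lambda(t_{D-1})$, and blue otherwise. Let $\sigma$ be a $g$-subset whose $w$-subsets all have the same color. Then $k=2D(H+1)$, and the inner agents are $D,\dots,D(H+1)$.

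If the color is red, then $y_i=v_{i-1}$ for all inner $i$. By (\ref{eq:rec}), copy $D(H+1)$ is linearized before copy $D$. But agent $D$ finishes by round $s_{D(H+1)}$, and agent $D(H+1)$ starts in the later round $s_{D(H+2)}$. This contradicts linearizability.

If the color is blue, then $y_i=y_{i-1}$ for all inner $i$, so $y_{2D}=y_D$. But by (\ref{eq:near}) these values lie in the disjoint sets $\{v_D,\dots,v_{2D-1}\}$ and $\{v_0,\dots,v_{D-1}\}$.

So the assumption $n\ge(N_0S)^2$ is false. It follows that $\log^* n\le\log^* S+O(1)\le 2^{O(H)}$, and therefore $H=\Omega(\log\log^* n)$.
\end{proof}

\section{Conclusion and Discussion}

We have shown that deterministic wait-free memory-to-memory move has worst-case time complexity $\Theta(\log\log^* n)$ when it is built from read, write and CAS. Pointer-width words suffice for the upper bound, and larger words do not improve it. The cost comes from chains of copies, and it is present even with one writer per cell.

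Several questions remain. The lower bound relies on hiding a step behind another write or CAS, so it does not cover fetch-and-add. It also does not bound the expected time of randomized algorithms. Our cells do not support CAS themselves, and we have not shown that it can be added within the same time. Finally, the additive space term is roughly cubic in $P$, and it may be possible to bring it down to the $O(P^2)$ of single-writer copy.

\end{document}
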